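\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\SM}{\mathrm{SM}}
\newcommand{\NES}{\mathit{NES}}
\newcommand{\NE}{\mathit{Nonempty}}
\newcommand{\SC}{\mathit{SC}}
\newcommand{\Loop}{\mathit{Loop}}
\newcommand{\FLF}{\mathit{FLF}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\mathbf{t}}

\title{A Short Proof of the Theorem on Second-Order Loop Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Meng showed that the stable models of a first-order sentence in
rectified form can be described by second-order loop formulas, and that only
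the formulas of loops and unbounded sets are needed. We give a short,
self-contained proof of this theorem. Like the theorem, it allows function
constants and universes of any size. In place of the usual series of
inductions on positive, negative and strictly positive occurrences, we follow
a path down the sentence along which two evaluations disagree, in the manner
of Karchmer and Wigderson. The required dependency between atoms is read off
that path. The proof uses no facts about graphs.
\end{abstract}

\section{Introduction}

Loop formulas were introduced by \citet{lin04} to single out the stable models
of a nondisjunctive program among its classical models. They were later
defined for disjunctive programs \citep{lee03}, for arbitrary propositional
formulas \citep{fer06}, and for programs with variables \citep{che06}.

In an infinite universe, however, loops are not enough \citep{lee05,lee08}.
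Take the rule
\[
  p(x)\leftarrow p(f(x)),
\]
and let $f$ be the successor function on the natural numbers, with $p$ true
everywhere. Every loop is a single atom and is supported by the next atom.
Yet the model is not stable, because the set of all atoms has no support from
outside.

\citet{lee08} dealt with this by admitting ``unbounded sets'' along with
loops. Their main theorem (Proposition~$3'$ in that paper) says that, for any
sentence~$F$ in rectified form, the second-order definition of stable models
from \citep{fer07} is equivalent to $F$ together with the loop formulas of
these extended loops. A proof appears in the journal version
\citep[Theorem~3]{lee11}.

The hard step, in this theorem and its relatives, is to show that a subset~$V$
of an unsupported set~$U$ is itself unsupported if no atom of~$V$ depends on
an atom of $U\setminus V$. The established method \citep{fer06,fer09,har16} is
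a structural induction that rests on several other inductions, which describe
the effect of the different kinds of occurrences of an atom.

In this paper we argue in the opposite direction: if $U$ is unsupported
and~$V$ is supported, we exhibit a dependency. The two sets give the sentence
different truth values, and we trace the disagreement down to an atom. That
atom is the body of the dependency. The same tracing argument, applied to
$\emptyset$ and~$V$, finds the head. The theorem then follows directly from
the formula that defines extended loops.

The next two sections recall the definitions and state the theorem. The
section after them contains the whole proof, which relies on no earlier
result. We then derive the known characterization by finite loops under a
boundedness assumption, and conclude by comparing our proof with earlier ones.

\section{Review of the Stable Model Operator}

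Formulas are built from atoms $p(\bt)$, equalities and $\bot$ using $\land$,
$\lor$, $\to$, $\forall$ and $\exists$, with $\neg G$ abbreviating $G\to\bot$.
Terms may contain function constants of any arity.

Let $F$ be a sentence whose predicate constants are $\bp=p_1,\dots,p_n$, and
let $\bu$ and $\bv$ be lists of predicate variables of matching arities. We
write $\bu\le\bp$ for
$\bigwedge_i\forall\mathbf{x}(u_i(\mathbf{x})\to p_i(\mathbf{x}))$ and
$\bu<\bp$ for $(\bu\le\bp)\land\neg(\bp\le\bu)$, and likewise for other pairs
of lists. The {\sl stable models} of~$F$ \citep{fer07} are the models of
\[
  \SM[F] \;=\; F\land\neg\exists\bu\,((\bu<\bp)\land F^*(\bu)).
\]
Here the operation $^*$ turns $p_i(\bt)$ into $u_i(\bt)$, leaves equalities
and $\bot$ unchanged, commutes with $\land$, $\lor$, $\forall$ and $\exists$,
and satisfies
\[
  (G\to H)^*=(G^*\to H^*)\land(G\to H).
\]

\section{Review of Loop Formulas from \citep{lee08}}

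The formula $\NES_F(\bu)$, read ``$\bu$ has no external support,'' is given by
the same recursion as $F^*(\bu)$, except that an atom $p_i(\bt)$ is turned
into $p_i(\bt)\land\neg u_i(\bt)$. In particular,
\[
  \NES_{G\to H}(\bu)=(\NES_G(\bu)\to\NES_H(\bu))\land(G\to H).
\]

An occurrence in a formula is {\sl positive} if it lies in the antecedents of
an even number of implications, and {\sl strictly positive} if it lies in
none. A formula is {\sl negative} if no predicate constant occurs strictly
positively in it. A sentence is in {\sl rectified form} if no two of its
quantifiers bind the same variable; renaming bound variables puts any sentence
in this form.

For $F$ in rectified form, $p_i(\bt)$ {\sl depends on} $p_j(\bt')$ in~$F$ if
some implication $G\to H$ occurs strictly positively in~$F$ and
\begin{itemize}
\item $p_i(\bt)$ occurs strictly positively in $H$;
\item $p_j(\bt')$ has a positive occurrence in $G$ that is outside every
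      negative subformula of~$G$.
\end{itemize}
Let $E_F(\bv,\bu)$ be the disjunction, over all such pairs of atoms, of
\begin{equation}\label{eq:edge}
  \exists\mathbf{z}\,(v_i(\bt)\land u_j(\bt')\land\neg v_j(\bt')),
\end{equation}
where $\mathbf{z}$ lists the variables of $\bt$ and $\bt'$. Finally, let
\begin{align*}
  \NE(\bu) &= \textstyle\bigvee_i\exists\mathbf{x}\,u_i(\mathbf{x}),\\
  \SC_F(\bu) &= \NE(\bu)\land
     \forall\bv\,((\bv<\bu)\land\NE(\bv)\to E_F(\bv,\bu)),\\
  \Loop_F(\bu) &= \SC_F(\bu)\lor\bigl(\NE(\bu)\land
     \forall\bv\,((\bv\le\bu)\land\SC_F(\bv)\to E_F(\bv,\bu))\bigr).
\end{align*}
The first disjunct of $\Loop_F$ describes loops, and the second describes
unbounded sets.

\begin{prop}[\citealp{lee08}, Proposition~$3'$]\label{prop:main}
If $F$ is a sentence in rectified form, then these sentences are equivalent:
\begin{itemize}
\item[(a)] $\SM[F]$;
\item[(b)] $F\land\forall\bu\,((\bu\le\bp)\land\NE(\bu)\to\neg\NES_F(\bu))$;
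\item[(c)] $F\land\forall\bu\,((\bu\le\bp)\land\Loop_F(\bu)\to\neg\NES_F(\bu))$.
\end{itemize}
\end{prop}

\section{Proof of the Theorem}

Fix a sentence $F$ in rectified form and an interpretation $I$. By a
{\sl ground atom} we mean an expression $p_i(\vec\xi\,)$, where $\vec\xi$ is a
tuple of (names of) elements of the universe of~$I$. Let $T$ be the set of
ground atoms true in~$I$. A value of $\bu$ amounts to a set of ground atoms,
so we use such sets as arguments of the formulas above. Write
$F[X]\in\{0,1\}$ for the truth value of $\NES_F(X)$ in~$I$.

\subsection{Reduction to a Single Dependency}

Proposition~\ref{prop:main} follows from the lemma below, which is proved in
the next subsection.

\begin{lemma}\label{lem:edge}
If $V\subseteq U$ and $F[U]>F[V]$, then $E_F(V,U)$ holds in $I$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
All three sentences imply $F$, so assume $I\models F$. Then (b) says that
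$F[X]=0$ for all nonempty $X\subseteq T$, and (c) says that $F[X]=0$ for all
$X\subseteq T$ satisfying $\Loop_F$.

Since $\NES_F$ and $F^*$ differ only at atoms, $F[X]$ is the truth value of
$F^*(T\setminus X)$. As $X$ runs through the nonempty subsets of~$T$, the set
$T\setminus X$ runs through the proper ones. So (a) and (b) are equivalent.
Also (b) implies (c), because $\Loop_F$ implies $\NE$.

Now assume (c), and suppose that $F[U]=1$ for a nonempty $U\subseteq T$. Then
$\Loop_F(U)$ is false, and hence so is its second disjunct. This means that
for some $V\subseteq U$, $\SC_F(V)$ is true and $E_F(V,U)$ is false. But then
$\Loop_F(V)$ is true, so (c) gives $F[V]=0$, contrary to
Lemma~\ref{lem:edge}.
\end{proof}

\subsection{Tracing a Disagreement}

Consider the tree by which $F$ is evaluated in $I$. A {\sl node} is a pair
$(G,s)$, where $G$ is an occurrence of a subformula in~$F$ and $s$ assigns
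elements of the universe to the variables quantified above~$G$. The root
is~$F$ with the empty assignment. A binary connective has its two operands as
children, with the same~$s$. A node $(\forall xG,s)$ or $(\exists xG,s)$ has a
child $(G,s')$ for each extension $s'$ of~$s$ to~$x$. The tree has finite
height. A leaf $(p_i(\bt),s)$ {\sl stands for} the ground atom obtained by
evaluating~$\bt$ under~$s$. We call a step from an implication to its
antecedent a {\sl turn}.

For a node $N=(G,s)$, let $N[X]$ be the truth value of $\NES_G(X)$ under~$s$.
When $X=\emptyset$, the recursion for $\NES$ is just the classical truth
definition, so $N[\emptyset]$ is the truth value of~$G$ under~$s$. Therefore:
\begin{itemize}
\item if $N$ stands for the ground atom $A$, then $N[X]=1$ iff
      $A\in T\setminus X$;
\item if $N$ is an equality or $\bot$, then $N[X]$ does not depend on $X$;
\item for $\land$ and $\forall$, $N[X]$ is the minimum of the values of the
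      children at~$X$, and for $\lor$ and $\exists$ it is the maximum;
\item if $N$ is an implication with antecedent $P$ and consequent $Q$, then
      $N[X]=1$ iff $P[X]\le Q[X]$ and $P[\emptyset]\le Q[\emptyset]$.
\end{itemize}
We note the familiar persistence property
\begin{equation}\label{eq:persist}
  N[X]\le N[\emptyset].
\end{equation}
It is immediate for leaves and implications, and minima and maxima preserve
it.

\begin{lemma}\label{lem:path}
Let $N$ be a node and let $X$, $Y$ be sets of ground atoms with $N[X]>N[Y]$.
\begin{itemize}
\item[(i)] There is a path from $N$ down to an atom on which every node $M$
  satisfies $M[X]>M[Y]$ if it is reached after an even number of turns, and
  $M[X]<M[Y]$ otherwise.
\item[(ii)] There is a path without turns from $N$ down to a leaf that stands
  for an element of~$Y$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose the path has reached an inner node $M$. By symmetry between $X$
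and~$Y$, it is enough to show how to continue when $M[X]=1$ and $M[Y]=0$. At a
minimum, go to a child that is $0$ at~$Y$; it is $1$ at~$X$. At a maximum, go
to a child that is $1$ at~$X$; it is $0$ at~$Y$. At an implication with
antecedent~$P$ and consequent~$Q$, from $M[X]=1$ we get
$P[\emptyset]\le Q[\emptyset]$, so $M[Y]=0$ forces $P[Y]=1$ and $Q[Y]=0$. If
$Q[X]=1$, go to~$Q$. Otherwise $P[X]\le Q[X]=0$, and we turn to~$P$, where the
inequality is reversed. The path ends at a leaf whose value is not constant,
that is, at an atom.

(ii) By (\ref{eq:persist}), $N[\emptyset]>N[Y]$, so (i) applies to $\emptyset$
and~$Y$. By (\ref{eq:persist}) again, no node has $M[\emptyset]<M[Y]$, so the
path never turns. Its leaf is $1$ at~$\emptyset$ and $0$ at~$Y$, and thus
stands for an element of~$Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Take the path that Lemma~\ref{lem:path}(i) gives for the root and the sets
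$U$,~$V$. Let $B=(p_j(\bt'),s_B)$ be its leaf. Since $B[U]\ne B[V]$ and
$V\subseteq U$, this leaf stands for an element of $U\setminus V$, and
$B[U]<B[V]$. So the number of turns is odd.

Let $R=(G\to H,s)$ be the node at which the first turn is made. Then $G\to H$
is strictly positive in~$F$. An even number of turns remain, so the occurrence
of $p_j(\bt')$ is positive in~$G$. The subformulas of~$G$ that contain this
occurrence all lie on the path. None of them is negative: each node of the
path has different values at $U$ and~$V$, so it contains a strictly positive
atom by Lemma~\ref{lem:path}(ii).

Since $R[U]>R[V]$, Lemma~\ref{lem:path}(ii) also gives a path without turns
from~$R$ to a leaf $(p_i(\bt),s_A)$ that stands for an element of~$V$. This
occurrence of $p_i(\bt)$ is strictly positive in~$H$. Hence $p_i(\bt)$ depends
on $p_j(\bt')$ in~$F$.

Finally, $s_A$ extends $s$ by variables quantified in~$H$, and $s_B$
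extends~$s$ by variables quantified in~$G$. As $F$ is rectified, $s_A\cup s_B$
is an assignment. It witnesses the disjunct~(\ref{eq:edge}) of $E_F(V,U)$.
\end{proof}

This completes the proof of Proposition~\ref{prop:main}.

\begin{example}
\citet{fan22} use the formula
\[
  F=(p\to q)\land(((q\to p)\to p)\to p)
\]
to show that it would not be enough to count only strictly positive
occurrences in the bodies of rules. With $T=U=\{p,q\}$ and $V=\{p\}$, our path
is as follows.
\[
\begin{array}{l|cc|c}
  \text{node } M & M[U] & M[V] & \text{turns so far}\\ \hline
  F & 1 & 0 & 0\\
  ((q\to p)\to p)\to p & 1 & 0 & 0\\
  (q\to p)\to p & 0 & 1 & 1\\
  q\to p & 1 & 0 & 2\\
  q & 0 & 1 & 3
\end{array}
\]
The first turn is made at the second node, whose consequent is $p\in V$. The
path ends at $q\in U\setminus V$. So it finds the dependency of $p$ on~$q$,
the one that the narrower definition misses.
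\end{example}

\section{From Extended Loops to Finite Loops}

This section is not needed for the proof above. It shows how the connection
with first-order loop formulas is recovered.

The {\sl dependency graph} of $F$ w.r.t.~$I$ has the ground atoms as vertices.
It has an edge from $A$ to~$B$ if some $p_i(\bt)$ depends on some $p_j(\bt')$
in~$F$, and one assignment makes them stand for $A$ and~$B$ respectively. Thus
$E_F(V,U)$ says that an edge leads from $V$ to $U\setminus V$. A {\sl loop} is
a nonempty set that induces a strongly connected subgraph.

The loops are exactly the sets that satisfy $\SC_F$. Indeed, every nonempty
proper subset of a loop has an edge to the rest of the loop. Conversely, if
$\SC_F(V)$ holds, then the set reachable within~$V$ from any of its vertices
has no edge to the rest of~$V$, and so equals~$V$.

For a finite set $Y$ of ground atoms, the first-order loop formula $\FLF_F(Y)$
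is $\bigwedge Y\to\neg\NES_F(\bu)$ with each $\neg u_i(\bt)$ replaced by the
conjunction of $\bt\ne\vec\xi$ over all $p_i(\vec\xi\,)\in Y$. It holds in~$I$
iff $Y\not\subseteq T$ or $F[Y]=0$. The sentence $F$ is {\sl bounded}
w.r.t.~$I$ if no walk within~$T$ visits infinitely many vertices. This is so,
for instance, when the universe is finite.

\begin{cor}[\citealp{lee11}, Theorem~2]
Let $F$ be a sentence in rectified form that is bounded w.r.t.\ a model $I$
of~$F$. Then these conditions are equivalent:
\begin{itemize}
\item[(a)] $I\models\SM[F]$;
\item[(b)] $I\models\FLF_F(Y)$ for all nonempty finite sets $Y$ of ground
           atoms;
\item[(c)] $I\models\FLF_F(Y)$ for all finite loops $Y$.
\end{itemize}
\end{cor}

\begin{proof}
By Proposition~\ref{prop:main}, it suffices to show that every $U\subseteq T$
satisfying $\Loop_F$ is a finite loop. For $A\in U$, let $U_A$ be the set of
vertices reachable from~$A$ within~$U$, including~$A$. An infinite chain
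$U_{A_1}\supsetneq U_{A_2}\supsetneq\cdots$ would give a walk through the
distinct vertices $A_1,A_2,\dots$, so some $U_A$ is minimal. This set is a
loop with no edge to $U\setminus U_A$. Hence $U$ fails the second disjunct of
$\Loop_F$ and must be a loop. It is finite, since otherwise a walk would visit
infinitely many of its vertices.
\end{proof}

\section{Conclusion}

We have reproved the theorem of Lee and Meng for all sentences in rectified
form, with two simplifications.
\begin{itemize}
\item One case analysis, Lemma~\ref{lem:path}(i), yields everything that is
  needed about occurrences: a strictly positive head, a positive body atom,
  and the absence of negative subformulas around that atom. The only other
  inductions are the immediate ones for $N[\emptyset]$ and for persistence.
\item The subset $V$ comes straight from the negation of $\Loop_F(U)$. The
  dependency graph and its components are not needed, and all we use about
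  $\SC_F$ is that it implies $\NE$.
\end{itemize}

The plan of passing from an unsupported set to a subset without outgoing edges
is that of \citet{fer06} and \citet{lee11}, and the statement of
Lemma~\ref{lem:edge} is the contrapositive of the key step in that plan. What
is different here is its proof. The most compact earlier treatment of this
step that we know is by \citet{har16}, who follow \citet{fer09} and work with
infinitary propositional formulas. Their Lemma~1 corresponds
to~(\ref{eq:persist}). They then prove four more statements by induction: one
on strictly positive atoms (their Lemma~2, the counterpart of our
Lemma~\ref{lem:path}(ii)), two simultaneous monotonicity statements for
positive and negative nonnegated atoms (their Lemma~3), and the step itself
(their Lemma~4). In our proof a single path argument does the work of all
four, and it applies to first-order sentences without a translation.

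The idea of descending through a formula while keeping two inputs in
disagreement is due to \citet{kar90}, who used it to relate circuit depth to
communication complexity. We adapted it to the implication of the stable model
semantics, and we are not aware of an earlier use of it for loop formulas.

\end{document}
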